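# The Exact Exponent of Fair Labeled Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair labeled clustering, each center carries one of $m$ labels (outcomes), and $n$ points must be assigned to centers so that every demographic group is proportionally represented within each label. The known algorithm tries all $O(n^{m-1})$ vectors of label sizes and solves a flow problem for each. We ask whether this enumeration can be avoided when the number of groups is not constant. Under the Strong Exponential Time Hypothesis (SETH), it cannot. For every $m\ge3$, even deciding feasibility takes time $n^{m-1-o(1)}$. We match this bound with an $\tilde O(n^{m-1})$-time algorithm for any number of groups. With one center per label, we also determine the trade-off between time and approximation. For $k$-median with polylogarithmically many groups, ratio $n^\beta$ takes time $n^{(1-\beta)(k-1)\pm o(1)}$ whenever this is superlinear. Finally, we consider the common rule that each group's share be within a factor $1\pm\delta$ of its population share. For $\delta=0$ the problem is fixed-parameter tractable in $m$, but under SETH every fixed rational $\delta\in(0,1)$ forces time $n^{m-2-o(1)}$. The hard instances lie on a line and have disjoint groups, and the inapproximability results extend to ordinary fair clustering.

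## 1 Introduction

Clustering is often used to make decisions about people, and this has led to a large literature on group fairness in clustering [4, 5, 7]. Most of it constrains the demographics of each cluster. Esmaeili, Duppala, Dickerson, and Brubach [10] observed that many clusters typically receive the same outcome, such as *hire*, *short-list*, or *reject*. They proposed constraining the demographics of each outcome, or *label*, instead. Their problem of labeled clustering with assigned labels (LCAL) is solvable in polynomial time for any constant number $m$ of labels.

Their algorithm guesses how many points each label receives. The guess turns the proportions into integer quotas, and a minimum-cost flow finds the best assignment that meets them. There are $\Theta(n^{m-1})$ guesses, so the running time is at least of order $n^m$. Although [10] treats the number of groups as a constant, the algorithm works for any number. This is useful, because intersecting a few sensitive attributes quickly produces many groups.

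It is natural to ask whether all these guesses are needed. The fractional problem is a linear program whose value is convex in the label sizes, so one might expect a search in $m-1$ dimensions to replace the enumeration. The obstacle is rounding. Suppose that 31 of 300 applicants belong to a group that must make up at least 10% of each of three labels. The label sizes $(100,100,100)$ and $(110,110,80)$ each require 30 members of the group. The sizes $(101,101,98)$ lie between them but require $11+11+10=32$.

We show that a shortage of a single point, as in this example, can encode a clause of a Boolean formula. Polylogarithmically many groups then make the enumeration unavoidable.

### 1.1 Our Contributions

We determine the exponent of LCAL. The lower bounds below assume SETH and hold for every $\epsilon>0$. The upper bounds omit logarithmic factors and the $O(nk)$ time needed to read the distances to the $k$ centers.

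| Problem | Our algorithm | Impossible |
|---|---|---|
| LCAL (previously $n^m$ [10]) | $n^{m-1}$ (Thm. 1) | $n^{m-1-\epsilon}$, even for feasibility (Thm. 4) |
| Fair assignment, ratio $O(n^{\beta/p})$, polylog groups | $n+n^{(1-\beta)(k-1)}$ (Thm. 2) | $n^{(1-\beta)(k-1)-\epsilon}$ (Thm. 5) |
| LCAL, exact population shares | $f(m)\,n^{O(1)}$ (Thm. 3) | |
| LCAL, shares within $1\pm\delta$, fixed $\delta>0$ | $n^{m-1}$ (Thm. 1) | $n^{m-2-\epsilon}$ (Thm. 6) |

Here fair assignment is the case of one center per label, and $p=1,2$ for $k$-median and $k$-means.

Our main contribution is the reduction behind the lower bounds. It uses the same proportion bounds for every label. It encodes $(1-o(1))\log_2 n$ Boolean variables in each of the $m-1$ free label sizes, which is why the exponent is tight. Theorems 5 and 6 also hold when the algorithm may choose the centers. In particular, under the Exponential Time Hypothesis (ETH), fair $k$-median on a line with disjoint groups has no $n^{1-\epsilon}$-approximation in time $f(k)n^{o(k)}$.

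## 2 Related Work

The closest work is [10]. Besides the enumeration algorithm, it gives an $O(n(\log n+k))$-time method for two labels. Theorem 1 has this running time at $m=2$ and saves a factor of nearly $n$ for every larger $m$.

Fair assignment is NP-hard when $k$ is part of the input, but LP rounding solves it if small additive violations are allowed [4, 5]. Without violations and with $R$ groups, Bandyapadhyay, Fomin, and Simonov [3] solve it in time $f(k,R)n^{O(1)}$. They also give constant-factor approximations for fair clustering in time $(kR)^{O(kR)}n\log n$. Dai, Makarychev, and Vakilian [8] give an $O(\log k)$-approximation in time $n^{O(R)}$. Our results show that the parameter $R$ cannot be dropped from the results of [3].

For other fairness notions, many groups are no obstacle. Boehmer and Koana [6] give algorithms parameterized by $k$ alone for matchings that bound the differences between group counts. Vakilian [18] gives a polynomial-time $O(\log k)$-approximation for pairwise fair $k$-median with any number of groups. On the negative side, pairwise fair clustering with *overlapping* groups is hard to approximate already for $k=2$ [2], and parameterized lower bounds are known for fair clustering of discrete vectors [11]. We know of no earlier lower bound on the exponent of LCAL or of fair assignment.

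We use several known ideas. Splitting the variables of a formula into equal parts is standard in SETH reductions [15]. Encoding assignments by residues modulo primes goes back to Stockmeyer and Meyer [16]. Hardness caused by rounding appears in work on Diophantine approximation [9, 13]. There the numbers are written in binary, whereas our label sizes are at most the input length. Our data structure builds on the use of priority queues for transportation problems with few sinks [17].

## 3 Preliminaries and Problem Formulation

We follow the notation of [10]. We have a set $\mathcal C$ of $n$ points with a metric $d$, where several points may share a location. The points are partitioned into $R\le n$ nonempty color classes $\mathcal C^h$. We also have a set $S$ of $k$ centers and a surjective labeling $\ell:S\to\{1,\dots,m\}$, with $m\ge 2$. An assignment $\phi:\mathcal C\to S$ has cost
$$\mathrm{cost}(\phi)=\Big(\sum_{j\in\mathcal C} d^p(j,\phi(j))\Big)^{1/p},$$
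where $p=1,2,\infty$ give $k$-median, $k$-means, and $k$-center.

### 3.1 Labeled Clustering with Assigned Labels (LCAL)

Let $n_L$ be the number of points assigned to centers of label $L$, and let $x_{L,h}$ be the number of those points with color $h$. LCAL asks for a cheapest assignment such that, for all $L$ and $h$,
$$l^L_h\,n_L\le x_{L,h}\le u^L_h\,n_L, \tag{1}$$
$$(LB)_L\le n_L\le (UB)_L. \tag{2}$$
We call $(n_1,\dots,n_m)$ the *size vector*. Approximation algorithms must satisfy the constraints exactly.

### 3.2 Special Cases and Hypotheses

*Fair assignment* is the case where $k=m$, the bounds $l_h,u_h$ do not depend on the label, and (2) is absent. *Fair clustering* is the same problem with the centers (at most $k$) chosen by the algorithm. With $r_h=|\mathcal C^h|/n$, the bounds are *$\delta$-proportional* if $l_h=(1-\delta)r_h$ and $u_h=\min\{1,(1+\delta)r_h\}$. The experiments in [10] use $\delta=0.1$.

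We assume that the bounds are rationals with $O(\log n)$ bits and that arithmetic takes unit time. The notation $O_m(\cdot)$ hides factors depending only on $m$.

SETH states that for every $\epsilon>0$ there is a $\kappa$ such that $\kappa$-SAT on $N$ variables has no $O(2^{(1-\epsilon)N})$-time algorithm. ETH states that 3-SAT has no $O(2^{\epsilon N})$-time algorithm for some $\epsilon>0$ [12].

## 4 Algorithms and Theoretical Guarantees for LCAL

### 4.1 Logarithmic Time per Size Vector

Let $p\in\{1,2\}$ and $c(j,L)=\min_{i:\ell(i)=L}d^p(j,i)$. It suffices to choose a label $\psi(j)$ for each point $j$, at cost $c(j,\psi(j))$. We walk through the size vectors and repair the solution as we go. Since the walk passes through infeasible vectors, we replace the quotas by penalties.

A *counter* $e$ is either a pair $(L,h)$, with value $x_e=x_{L,h}$ and capacity $\mathrm{cap}_e=|\mathcal C^h|$, or a label $L$, with value $x_e=n_L$ and capacity $\mathrm{cap}_e=n$. Each counter has integer *quotas* $\mathrm{lo}_e\in[0,\mathrm{cap}_e+1]$ and $\mathrm{hi}_e\in[0,\mathrm{cap}_e]$. Let $M=1+\sum_j\max_L c(j,L)$ and define
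$$f_e(x)=M\big[(\mathrm{lo}_e-x)_++(x-\mathrm{hi}_e)_+\big],\qquad \Phi(\psi)=\sum_j c(j,\psi(j))+\sum_e f_e(x_e).$$
Each $f_e$ is convex, even if $\mathrm{lo}_e>\mathrm{hi}_e$. The quotas can all be met if and only if $\min\Phi<M$. In that case the minimizers of $\Phi$ are the cheapest assignments that meet them. An *update* changes one quota by $\pm1$.

**Lemma 1.** *Start with $\mathrm{lo}_e=0$ and $\mathrm{hi}_e=\mathrm{cap}_e$ for all $e$. After $O_m(n\log n)$ preprocessing, a minimizer of $\Phi$ and its value can be maintained in $O_m(\log n)$ time per update.*

*Proof.* Initially each point takes its cheapest label. Consider the following variant of the flow network of [10], in which all arcs have unit capacity.

- Each point $j$ supplies one unit. If $j$ has color $h$, it has an arc of cost $c(j,L)$ to the node $(L,h)$ for every $L$.
- A counter $e=(L,h)$ is a bundle of $\mathrm{cap}_e$ parallel arcs from $(L,h)$ to a *label node* $L$.
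- A counter $e=L$ is a bundle of $\mathrm{cap}_e$ parallel arcs from $L$ to the sink.
- The $i$-th arc of bundle $e$ costs $f_e(i)-f_e(i-1)$, which is nondecreasing in $i$.

We represent $\psi$ by the flow that uses the first $x_e$ arcs of each bundle. This is a cheapest flow inducing $\psi$, and it costs $\Phi(\psi)-\sum_e f_e(0)$.

*One cycle suffices.* An update changes the cost of at most one arc, and that arc is incident to a label node. The old flow was optimal, so every residual cycle avoiding this arc has nonnegative cost. The difference between a new optimal integral flow and the old flow splits into arc-disjoint simple residual cycles, of which at most one uses the changed arc. Hence either the old flow is still optimal, or pushing one unit around a cheapest simple residual cycle restores optimality. In the latter case the cycle contains a label node. Within a bundle it may be taken to use the first unused or the last used arc, which preserves our representation.

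*Finding the cycle.* Replace the point nodes by arcs $(L,h)\to(L',h)$ of cost
$$\min\{c(j,L')-c(j,L): j\in\mathcal C^h,\ \psi(j)=L\}.$$
We maintain these minima with one balanced search tree per triple $(h,L,L')$. Arcs with different tails use different points, so simple cycles of this graph lift to simple residual cycles.

For $L\ne L'$, let $w_h(L,L')$ be the cost of a cheapest simple path from label node $L$ to label node $L'$ whose inner nodes all have color $h$, or $\infty$ if there is none. It can be computed in $O_m(1)$ time. For each pair $(L,L')$ we keep the colors in a search tree ordered by $w_h(L,L')$.

A simple cycle with exactly one label node goes back and forth in one bundle, so its cost is nonnegative by convexity. Any other simple cycle through a label node splits at its label nodes into at most $m$ segments. Each segment passes through the sink or stays within one color.

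Suppose that a segment from $L$ to $L'$ uses a color that is not among the first $m$ in the tree for $(L,L')$. One of those $m$ colors is used by no other segment. Rerouting the segment through that color keeps the cycle simple and does not increase its cost. We may therefore restrict the search to at most $m^3$ colors, and exhaustive search takes $O_m(1)$ time.

The cycle moves at most $m^2$ points and touches at most $m$ colors. All trees, including the entries of the color whose quota changed, can thus be updated in $O_m(\log n)$ time. ∎

For a size vector $(n_1,\dots,n_m)$, define its quotas by
$$\mathrm{lo}_L=\mathrm{hi}_L=n_L,\quad \mathrm{lo}_{L,h}=\min\{\lceil l^L_hn_L\rceil,|\mathcal C^h|+1\},\quad \mathrm{hi}_{L,h}=\min\{\lfloor u^L_hn_L\rfloor,|\mathcal C^h|\}. \tag{3}$$
An assignment meets these quotas exactly when it has this size vector and satisfies (1).

> **Algorithm 1: Sweep over size vectors**
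> 1. For each choice of $n_1,\dots,n_{m-2}\ge0$ with $s=n-\sum_{L\le m-2}n_L\ge0$:
>    - Initialize the structure of Lemma 1.
>    - For $n_{m-1}=0,1,\dots,s$ and $n_m=s-n_{m-1}$, bring the quotas to (3) by updates and read off $\min\Phi$.
> 2. Among the vectors that satisfy (2) and have $\min\Phi<M$, take one of least value and recompute its assignment. If there is none, report infeasibility.

**Theorem 1.** *For any number of colors, LCAL can be solved in time $O(nk)+O_m(n^{m-1}\log n)$ for $k$-median and $k$-means, and in time $O(nk)+O_m(n^{m-1}\log^2n)$ for $k$-center.*

*Proof.* The costs $c(j,L)$ take $O(nk)$ time, and correctness follows from (3) and Lemma 1. There are at most $(n+1)^{m-2}$ sweeps.

Reaching the first vector of a sweep takes at most $\sum_e(2\,\mathrm{cap}_e+1)=O(mn)$ updates. During the sweep each quota is monotone, so the same bound covers all remaining updates. The step at which a quota passes a given value can be found by one division. We can therefore bucket the updates by step in advance, without scanning the colors at each step. Each sweep takes $O_m(n\log n)$ time.

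For $k$-center, we binary search over the $nm$ distances from points to their nearest centers of each label. We set $c(j,L)=0$ if this distance is within the current radius and $c(j,L)=1$ otherwise, and test whether the optimum is zero. ∎

Even with two labels, the sweep must move points in both directions. Take three colors with five points each. Place the first color at the positive center and the other two at the negative center, and require each of the latter two to form at least a quarter of the positive label. The optimal positive label has color counts $(2,1,1)$ at size 4 and $(1,2,2)$ at size 5. This is a form of the Alabama paradox [1]. The procedure for general proportions in [10, Appendix B] moves points only toward the positive label, so it does not cover such instances.

### 4.2 Approximation and Exact Proportions

For fair assignment, a larger approximation ratio lets us search fewer size vectors. The proofs of the next two theorems are in the appendix.

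**Theorem 2.** *Let $p\in\{1,2\}$ and let $1\le D<n$ be an integer. Fair assignment can be approximated within $1+2k(n/D)^{1/p}$ in time $O_k\big((n+RD^{k-1})\log n\big)$.*

Taking $D\approx n^{1-\beta}$ gives the second row of the table. Next, if the population shares must be matched exactly, no quota is ever rounded, and the enumeration can be avoided.

**Theorem 3.** *With $0$-proportional bounds and any number of colors, LCAL can be solved in time $f(m)\,n^{O(1)}$ for all three objectives.*

## 5 Computational Hardness of LCAL

We now show that the exponents in Theorems 1 and 2 are optimal. In the following statements the number of colors is at most $(\log n)^c$, where $c$ depends on the constants in the statement.

**Theorem 4.** *Assume SETH, and let $m\ge3$ and $\epsilon>0$. Feasibility of LCAL with $m$ labels cannot be decided in time $O(n^{m-1-\epsilon})$. This holds even if $k=m$, the bounds $l_h$ do not depend on the label, and all $u_h=1$.*

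**Theorem 5.** *Assume SETH. Let $p\in\{1,2\}$ and $\epsilon>0$, and let $\beta\in[0,1)$ be rational with $(1-\beta)(k-1)>1$. Neither fair assignment nor fair clustering with $k$ centers has an $O(n^{\beta/p})$-approximation running in time $O(n^{(1-\beta)(k-1)-\epsilon})$, even on a line.*

Throughout this section, $m\ge2$ and $\kappa$ are constants. We are given a $\kappa$-CNF formula $F$ with $N$ variables, where $N$ is sufficiently large. Its clauses are nonempty and distinct, so there are $N^{O(1)}$ of them.

### 5.1 From Clauses to Forbidden Residues

An *offset* is a vector $t\in\mathbb Z^m$ with $\sum_Lt_L=0$. Offsets will describe changes in the label sizes. A *pattern* is a pair $(q,a)$ of an integer $q\ge2$ and an offset $a$. An offset $t$ *matches* $(q,a)$ if $t_L\equiv a_L\pmod q$ for all $L$.

**Lemma 2.** *In polynomial time we can compute integers $P=2^{N/(m-1)+o(N)}$ and $Q=N^{O(1)}$, and a list of $N^{O(1)}$ patterns $(q,a)$ with $q\mid P$ and $q\le Q$, such that:*

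1. *if $F$ is satisfiable, some offset with all $|t_L|\le mP$ matches no pattern;*
2. *if $F$ is unsatisfiable, every offset matches some pattern.*

*Proof.* Let $b=\lceil2\log_2N\rceil$ and $J=\lceil N/((m-1)b)\rceil$. By the prime number theorem, there are distinct primes $\pi_1,\dots,\pi_J$ between $2^b$ and $2^{b+1}$. Let $P$ be their product. Then $2^{bJ}\le P\le2^{(b+1)J}$, which gives the stated size. Let $Q=2^{\kappa(b+1)}$.

Split the variables into blocks $V_{L,i}$ of at most $b$ variables each, for $L<m$ and $i\le J$. An offset $t$ encodes the truth assignment that gives $V_{L,i}$ the lowest $|V_{L,i}|$ bits of $t_L\bmod\pi_i$. By the Chinese remainder theorem, every truth assignment is encoded by an offset with $0\le t_L<P$ for $L<m$. Such an offset has $|t_m|\le mP$.

For each clause, let $q$ be the product of those $\pi_i$ for which the clause has a variable in some block $V_{L,i}$. Then $q\mid P$ and $2\le q\le Q$. Whether the assignment encoded by $t$ satisfies the clause depends only on $t\bmod q$. We list $(q,a)$ for every offset $a$ with $a_1,\dots,a_{m-1}\in\{0,\dots,q-1\}$ whose assignment falsifies the clause. This gives at most $Q^{m-1}$ patterns per clause. An offset matches no pattern exactly when it encodes a satisfying assignment. ∎

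### 5.2 One Color Forbids One Pattern

Let $\Gamma\ge1$ be an integer, which will control the approximation gap. Define
$$B=4Q,\qquad z=5m^4B\,\Gamma P,\qquad z_L=B^{L-1}z,\qquad Z=\sum_{L=1}^m z_L.$$
Up to a common scaling, the label sizes will be $z_L+t_L$. Call an offset *small* if $|t_L|<z/B$ for all $L$. The offset in Lemma 2(1) is small.

The next lemma is the main step. A color has a single lower bound shared by all labels, but it must test a different residue in each label. The geometric growth of the $z_L$ makes this possible, because each label reads a different base-$B$ digit of one real parameter.

**Lemma 3.** *For each listed pattern $(q,a)$ we can compute a rational $\lambda\in[1/Q,1]$ and an integer $\mu\in[\lambda Z,\lambda Z+m]$ such that $B^mZ\lambda$ is an integer and, for every small offset $t$,*
$$\sum_{L=1}^m\big\lceil\lambda(z_L+t_L)\big\rceil\le\mu\iff t\text{ does not match }(q,a).$$

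*Proof.* Fix $L$ and reduce the interval $-\frac{a_L}q+[\frac1{4q},\frac3{4q}]$ modulo 1. It contains no integer, so the result is an interval inside $(0,1)$ of length $\frac1{2q}\ge\frac2B$. It therefore contains $[\frac{w_L}B,\frac{w_L+1}B]$ for some digit $w_L\in\{0,\dots,B-1\}$.

Let $\xi=\sum_Lw_LB^{-L}\in[0,1)$. The fractional part of $\xi B^{L-1}$ has leading digit $w_L$. Hence
$$\xi B^{L-1}=i_L-\frac{a_L}q+\eta_L\qquad\text{with } i_L\in\mathbb Z,\quad \eta_L\in\Big[\frac1{4q},\frac3{4q}\Big].$$
Set
$$\lambda=\frac1q+\frac\xi z,\qquad \mu=\sum_L\Big(\frac{z_L}q+i_L\Big)+m-1.$$
Then $\lambda\in[1/Q,1]$. Since $q\mid z$, $z\mid Z$, and $B^m\xi\in\mathbb Z$, both $\mu$ and $B^mZ\lambda$ are integers. For a small offset $t$,
$$\lambda(z_L+t_L)=\Big(\frac{z_L}q+i_L\Big)+\frac{t_L-a_L}q+\Big(\eta_L+\frac{\xi t_L}z\Big). \tag{4}$$
We have $|\xi t_L/z|<1/B\le1/(4q)$, so the last bracket lies strictly between $0$ and $1/q$. The first bracket is an integer and the middle term is a multiple of $1/q$. Therefore
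$$\big\lceil\lambda(z_L+t_L)\big\rceil=\frac{z_L}q+i_L+1+\Big\lfloor\frac{t_L-a_L}q\Big\rfloor,$$
and summing over $L$ gives
$$\sum_L\big\lceil\lambda(z_L+t_L)\big\rceil=\mu+1+\sum_L\Big\lfloor\frac{t_L-a_L}q\Big\rfloor.$$
The numbers $(t_L-a_L)/q$ sum to zero. Their floors sum to zero if they are all integers, and to at most $-1$ otherwise. This proves the equivalence.

Finally, summing (4) at $t=0$ gives $\mu-\lambda Z=m-1-\sum_L\eta_L$. This lies in $[0,m]$, because $0\le\sum_L\eta_L\le3m/8\le m-1$. ∎

### 5.3 The Instance

We create one *pattern color* $h$ for each pattern, with $\lambda_h$ and $\mu_h$ from Lemma 3. We also create a *grid color* with $\lambda_h=1$ and $\mu_h=Z$. Call these colors *active*, and let $H$ be their number.

Fix an integer $W$ with $8H\le W\le N^{O(1)}$. Active color $h$ has $\mu_h$ points and lower bound $l_h=\lambda_h/W$. A *filler color* $0$, with $l_0=0$, brings the total number of points to $n=WZ$. All upper bounds are 1.

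For a small offset $t$, write $v_L=z_L+t_L$ and note that $v_L\ge z/2$. Define a table of counts $x(t)$ as follows, where $h$ ranges over the active colors:
$$x_{L,h}(t)=\lceil\lambda_hv_L\rceil\ \ (L<m),\qquad x_{m,h}(t)=\mu_h-\sum_{L<m}x_{L,h}(t),\qquad x_{L,0}(t)=Wv_L-\sum_{h}x_{L,h}(t).$$
Since $\mu_h-\lambda_hZ\in[0,m]$, for every $L$ and active $h$ we have
$$|x_{L,h}(t)-\lambda_hv_L|\le m. \tag{5}$$
The active entries are nonnegative because $\lambda_hv_L\ge z/(2Q)\ge mP$. The filler entries are nonnegative because $H(v_L+m)\le Wv_L$. Row $L$ sums to $Wv_L$, and the column sums are the sizes of the color classes.

The instance $I$ has locations $1,\dots,m$ on the real line. Location $L$ holds a center with label $L$ and $x_{L,h}(0)$ points of each color $h$, so it holds $Wz_L$ points in total. There are $N^{O(1)}$ colors, and
$$n=\Gamma n_0,\qquad\text{where } n_0=2^{N/(m-1)+o(N)}\text{ does not depend on }\Gamma.$$
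The bounds have $O(\log n)$ bits, and $I$ can be built in time $nN^{O(1)}$. Let $Y=m^4WP$, so that $Wz/B=5\Gamma Y$.

**Lemma 4.** *If $F$ is satisfiable, then $I$ has a fair assignment with $|n_L-Wz_L|\le WmP$ for all $L$ and with $\mathrm{cost}^p\le Y$ for $p\in\{1,2\}$.*

*Proof.* Take the offset $t$ from Lemma 2(1). By Lemma 3, $x_{m,h}(t)\ge\lceil\lambda_hv_m\rceil$ for every pattern color. The same holds with equality for the grid color. Together with (5), this gives
$$\lambda_hv_L\le x_{L,h}(t)\le\lambda_hv_L+m\qquad\text{for all }L\text{ and all active }h. \tag{6}$$
Since $l_h\cdot Wv_L=\lambda_hv_L$, any assignment with counts $x(t)$ is fair. Its label sizes are as claimed.

By (5), each active entry of $x(t)$ differs from that of $x(0)$ by at most $mP+2m\le3mP$. Each filler entry therefore differs by at most $WmP+3mPH$. The sum of all absolute differences is at most $m(WmP+6mPH)\le2m^2WP$. Moving surplus points to deficits within each color realizes $x(t)$ with at most $m^2WP$ moves. Each move has length less than $m$. ∎

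**Lemma 5.** *Suppose that $F$ is unsatisfiable.*

1. *In every partition of the points of $I$ into $m$ parts that satisfies the lower bounds $l_h$, the sizes $n_1,\dots,n_m$ satisfy $|n_L-Wz_L|\ge5\Gamma Y$ for some $L$.*
2. *Every fair assignment to any set of at most $m$ centers has $\mathrm{cost}^p>\Gamma Y$ for $p\in\{1,2\}$.*

*Proof.* (1) The grid color gives $\sum_L\lceil n_L/W\rceil\le Z=\sum_Ln_L/W$. Hence $W$ divides every $n_L$, and $t_L=n_L/W-z_L$ defines an offset. By Lemma 2, it matches some pattern. Let $h$ be the color of that pattern.

Part $L$ contains at least $\lceil l_hn_L\rceil=\lceil\lambda_h(z_L+t_L)\rceil$ points of color $h$. If $t$ were small, then by Lemma 3 these numbers would sum to more than the $\mu_h$ points available. Thus $|t_L|\ge z/B$ for some $L$, which is the claim.

(2) Each location holds at least $Wz\ge5\Gamma Y$ points. If some location has no center at distance less than $1/2$, then $\mathrm{cost}^p\ge5\Gamma Y/4$. Otherwise each location has exactly one such center, and we number the centers accordingly. By (1), at least $5\Gamma Y$ points are assigned to the center of another location. Each travels at least $1/2$, so again $\mathrm{cost}^p\ge5\Gamma Y/4$. ∎

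*Proof of Theorem 4.* Take $\Gamma=1$ and add the size bounds $(LB)_L=W(z_L-mP)$ and $(UB)_L=W(z_L+mP)$. Since $WmP<5Y$, Lemmas 4 and 5(1) show that the instance is feasible if and only if $F$ is satisfiable.

We may assume $\epsilon<1$. Building the instance and running an $O(n^{m-1-\epsilon})$-time algorithm then decides $F$ in time $2^{(1-\epsilon/(m-1))N+o(N)}$. The saving in the exponent does not depend on $\kappa$, so this contradicts SETH for a suitable $\kappa$. Since $N=\Theta(\log n)$, the number of colors is polylogarithmic in $n$. ∎

*Proof of Theorem 5.* Take $m=k$ and $\Gamma=N\lceil n_0^{\beta/(1-\beta)}\rceil$. Write $\theta=(1-\beta)(k-1)$, and assume $\epsilon<\theta-1$ without loss of generality. Then
$$n=2^{N/\theta+o(N)}\qquad\text{and}\qquad \frac{\Gamma}{n^\beta}=\frac{\Gamma^{1-\beta}}{n_0^\beta}\ge N^{1-\beta}.$$
For large $N$, the $p$-th power of the approximation ratio is therefore at most $\Gamma$. By Lemmas 4 and 5(2), the algorithm's output has $\mathrm{cost}^p\le\Gamma Y$ if and only if $F$ is satisfiable. This decides $F$ in time $2^{(1-\epsilon/\theta)N+o(N)}$, contradicting SETH. ∎

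Theorem 4 makes no use of distances, so it also applies to the variant of [10] in which the labels are unassigned (LCUL).

For fair clustering, Bera et al. [4] show that an optimal fair assignment to the centers of a $\rho$-approximate unconstrained clustering is a $(\rho+2)$-approximation. With Theorem 1, this gives a constant factor without violations in $O_k(n^{k-1}\log n)$ time, after one call to an unconstrained algorithm. Theorem 5 with $\beta=0$ shows that this exponent is optimal as well.

### 5.4 A Fixed Tolerance Is Also Hard

The instance $I$ leaves almost no slack, since each active color has at most $m$ points more than its lower bound demands. One might hope that a fixed tolerance such as $\delta=0.1$ removes the difficulty. However, one distant center can hold all the spare points.

**Theorem 6.** *Fix a rational $\delta\in(0,1)$. Theorem 5 holds for $\delta$-proportional bounds, with $k-1$ replaced by $k-2$ throughout.*

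**Corollary 1.** *Assume ETH, and fix $p\in\{1,2\}$ and rationals $\delta,\beta\in(0,1)$. Neither fair assignment nor fair clustering has an $O(n^{\beta/p})$-approximation running in time $f(k)n^{o(k)}$, even on a line with $\delta$-proportional bounds.*

The proofs are in the appendix. Together with Theorem 3, these results show that relaxing exact proportionality makes LCAL harder to solve.

## 6 Conclusion

With many groups, the complexity of LCAL is governed by the number of size vectors. Each vector can be handled in amortized polylogarithmic time, and under SETH no algorithm is polynomially faster than visiting all of them. The hardness comes from rounding the quotas, which is consistent with its disappearance under exact proportions or small additive violations.

Two gaps remain. For a fixed tolerance $\delta>0$, we have only placed the exponent between $m-2$ and $m-1$. Also, our instances have $(\log n)^c$ colors, while the running time $(kR)^{O(kR)}n\log n$ of [3] is almost linear for fixed $k$ and $R=o(\log n/\log\log n)$. We do not know where in between the hardness begins.

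## A Omitted Proofs

*Proof of Theorem 2.* Let $\nu(j)$ be a nearest center to $j$. Consider each value $\rho$ that is zero or a distance between two centers. Join the centers at distance at most $\rho$, choose one representative in each connected component, and let $\mathrm{rep}_\rho$ map each center to its representative. Let $\sigma^\rho$ be the size vector of the assignment $\mathrm{rep}_\rho\circ\nu$. The algorithm returns the cheapest fair assignment whose size vector is within $D$ of some $\sigma^\rho$ in each of the first $k-1$ coordinates.

For the running time, there are $O(k^2)$ boxes of size vectors. We initialize Lemma 1 for each box, and reach its first vector with $O(kn)$ updates. We then traverse the box, restricted to $[0,n]^{k-1}$, by unit steps in snake order. If the last coordinate $n_k$ is negative, we use $0$ in its place in (3) and ignore the vector. Each step changes at most two sizes by one. All proportions are at most 1, so a step causes $O(R)$ updates. This gives the stated time.

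For the ratio, let $\phi^*$ be an optimal assignment, of cost $\mathrm{OPT}$. The triangle inequality gives $d(\nu(j),\phi^*(j))\le2d(j,\phi^*(j))$. Let $\rho$ be the $(D+1)$-st largest of the $n$ values $d(\nu(j),\phi^*(j))$. Then $\rho\le2\,\mathrm{OPT}/D^{1/p}$.

The assignment $\mathrm{rep}_\rho\circ\phi^*$ is fair, since empty clusters and unions of fair clusters are fair. It differs from $\mathrm{rep}_\rho\circ\nu$ on at most $D$ points, so its size vector lies in the box around $\sigma^\rho$. By Minkowski's inequality, its cost is at most
$$\mathrm{OPT}+(k-1)\rho\,n^{1/p}\le\big(1+2k(n/D)^{1/p}\big)\mathrm{OPT}.\qquad∎$$

*Proof of Theorem 3.* We use mixed-integer programming, as [3] does, but with one integer variable per label. Let $g=\gcd_h|\mathcal C^h|$. The numbers $r_hn_L$ are all integers exactly when $n_L=y_Ln/g$ for an integer $y_L$.

Take the assignment LP with variables for the pairs $(j,L)$, and add the integer variables $y_L$. Require that label $L$ receive exactly $y_L|\mathcal C^h|/g$ points of color $h$, and impose (2). For fixed integral $y$, this is a transportation problem with integral data, so it has an integral optimum. Lenstra's algorithm [14] solves a mixed-integer program with $m$ integer variables in $f(m)$ times polynomial time. For $k$-center, we search over radii as in Theorem 1. ∎

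*Proof of Theorem 6.* Build $I$ with $m=k-1$ and $W=\lceil8H/(1-\delta)\rceil$, and let $n$ denote its number of points. Define target shares $r_h=l_h/(1-\delta)$ for the active colors and $r_0=1-\sum_{h\text{ active}}r_h$ for the filler. By the choice of $W$, we have $r_0\ge7/8$. Call a set of points *balanced* if the share of each color $h$ in it lies in $[(1-\delta)r_h,(1+\delta)r_h]$.

We claim that a set of $Wv$ points, with $v\ge z/2$, is balanced whenever its count of each active color $h$ lies in $[\lambda_hv,\lambda_hv+m]$. For large $N$ we have $\delta\lambda_hv\ge\delta mP\ge m$, and so
$$\lambda_hv+m\le\frac{\lambda_hv}{1-\delta}=r_hWv.$$
Each active share therefore lies in $[(1-\delta)r_h,r_h]$. The filler share then lies in $[r_0,r_0+\delta(1-r_0)]\subseteq[r_0,(1+\delta)r_0]$. This proves the claim. It applies to the whole of $I$, with $v=Z$. By (6), it also applies to each cluster in Lemma 4.

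Write $1-\delta=\alpha/\alpha'$ with positive integers $\alpha,\alpha'$, and let $K=\alpha B^m\ge2$. For each active color, $r_hKn=\alpha'B^mZ\lambda_h$ is an integer. Hence $r_0Kn$ is an integer too.

Add a location with a center at coordinate $m+n+1$. Place enough points there to bring the total of each color $h$ to $r_hKn$. If $s_h$ is the share of color $h$ in $I$, then its share among the $(K-1)n$ new points is
$$\frac{Kr_h-s_h}{K-1}=r_h+\frac{r_h-s_h}{K-1}.$$
Since $|r_h-s_h|\le\delta r_h$, the new counts are positive and the new points form a balanced set. The enlarged instance has population shares $r_h$, so a cluster meets its $\delta$-proportional bounds exactly when it is balanced or empty.

If $F$ is satisfiable, use the assignment of Lemma 4 and leave the new points at their own center. This assignment is fair and has $\mathrm{cost}^p\le Y$.

Now suppose that some fair solution, with any $k$ centers, has $\mathrm{cost}^p\le\Gamma Y$. Every location holds at least $5\Gamma Y$ points. As in Lemma 5, each location therefore has exactly one center at distance less than $1/2$. No point crosses between the new location and the old ones, since it would travel more than $n>\Gamma Y$. The points of $I$ are thus assigned to $m$ centers and satisfy the lower bounds $(1-\delta)r_h=l_h$ for all active colors. By Lemma 5(2), $F$ is satisfiable.

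The enlarged instance has $\Gamma\cdot Kn_0$ points, and $Kn_0=2^{N/(k-2)+o(N)}$ does not depend on $\Gamma$. The proof of Theorem 5 now applies with $Kn_0$ in place of $n_0$. ∎

*Proof of Corollary 1.* Apply the preceding reduction to 3-SAT with a large constant $k$. It produces $2^{N/((1-\beta)(k-2))+o(N)}$ points. An algorithm with running time $f(k)n^{o(k)}$ would then decide 3-SAT in time $2^{\epsilon_kN+o(N)}$, where $\epsilon_k\to0$ as $k\to\infty$. This contradicts ETH. ∎
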